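\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\Tr}{\mathrm{Tr}}
\newcommand{\pr}{\mathrm{pr}}
\newcommand{\pen}{\mathrm{pen}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\hO}{\hat{\Omega}}
\newcommand{\bO}{\bar{\Omega}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\begin{document}
\title{Loss Efficiency of Cross-Validation for the Graphical Lasso with More Variables than Observations}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\section*{ABSTRACT}
The tuning parameter of the graphical Lasso is commonly chosen by cross-validation, in the hope that the selected fit is nearly the best one on the solution path. We prove that this is so in high dimensions, for standardized variables and after a truncation of very large eigenvalues that can only reduce the loss. The entropy loss of the fit selected by leave-one-out cross-validation is at most $1+o(1)$ times the smallest loss among the full-sample fits. The dimension $p$ may range from $n^{1-c}$ to $\exp(n^c)$ for an absolute constant $c>0$. The true precision matrix is subject only to eigenvalue bounds and need not be sparse. When $p$ is much larger than $n$, one held-out observation already gives an asymptotically optimal choice, so a single solution path is enough. For arbitrary convex penalties, and for one-step SCAD and adaptive Lasso estimators, we prove an oracle inequality for $p$ up to $n^2$, apart from logarithmic factors. A counterexample shows that this inequality fails at $p=n^2$.\\

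\noindent\textbf{Keywords}: Entropy loss; Graphical Lasso; Leave-one-out cross-validation; Oracle inequality; Precision matrix; SCAD penalty.

\section{INTRODUCTION}
Gaussian graphical models are often fitted to data with far more variables than observations. The sample covariance matrix is then singular, and the precision matrix is usually estimated by penalized likelihood. The Lasso penalty was used for this purpose by \cite{yuan07} and \cite{friedman08}, and the SCAD and adaptive Lasso penalties by \cite{fan09}. Rates of convergence under sparsity were obtained by \cite{rothman08} and \cite{ravikumar11}. Such results prescribe the order of the tuning parameter, but they do not identify its best value for a given data set.

\cite{lian11} studied two versions of this selection problem. For identifying the graph, he gave a consistency theorem for BIC in fixed dimension. An extended BIC for growing dimension was analyzed by \cite{foygel10}, while \cite{lyu24} showed that cross-validation is inconsistent for this task. For fitting the matrix, Lian took leave-one-out cross-validation (LOOCV) as the target and derived a generalized approximate cross-validation (GACV) score that avoids the $n$ refits. A related score was proposed by \cite{vujacic15}. More recently, \cite{lyu26} showed that a score of this type selects too many edges, and corrected it by a testing step. The use of these scores for model fitting rests on the expectation that LOOCV is \emph{loss efficient}, meaning that its loss is asymptotically as small as that of the best tuning parameter.

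For linear estimators in regression, loss efficiency is classical \citep{li87,shao97}. For nonlinear regression estimators, \cite{chetverikov21} obtained nearly optimal rates for the cross-validated Lasso, and \cite{bellec21} proved oracle inequalities for tuning by Stein's unbiased risk estimate. The accuracy of approximations to LOOCV in high-dimensional regression was studied by \cite{rad20}, \cite{auddy24} and \cite{bellec26}. The general theory of likelihood cross-validation in \cite{vdlaan04} needs a growing validation sample and does not cover LOOCV. To our knowledge, loss efficiency has not been established for the graphical Lasso when $p$ is comparable to $n$ or larger.

There are two difficulties in this regime. First, the cross-validation score is typically of order $p$, whereas the best loss can be as small as $p/n$. Consistency of the score, even with relative error $n^{-1/2}$, therefore says nothing about efficiency. Second, deleting one observation changes the sample covariance matrix by about $p/n$ in operator norm. The smallness that motivates the Taylor expansion behind GACV is lost, and without sparsity there is no known low-dimensional model in which to expand.

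In this paper we prove loss efficiency without any such expansion. Section 2 treats the graphical Lasso, with $p$ up to $\exp(n^c)$, and shows that the $n$ refits can be avoided. Section 3 treats other penalties, for which $p=n^2$ turns out to be a real barrier. Section 4 contains some remarks, and all proofs are in the appendixes.

\section{PENALIZED ESTIMATION AND CROSS-VALIDATION}
Let $x_1,\ldots,x_n$ be independent $N_p(0,\Sigma)$ vectors, let $\Omega_0=\Sigma^{-1}$, and let $S=(s_{jk})=\sum_ix_ix_i^T/n$. We consider the estimator
\begin{equation}\label{gl}
\hO(\lambda)=\arg\min_{\Omega\succ0}\Big\{\Tr(S\Omega)-\log|\Omega|+\lambda\sum_{j\ne k}(s_{jj}s_{kk})^{1/2}|\omega_{jk}|\Big\}.
\end{equation}
This is the graphical Lasso applied to the sample correlation matrix and transformed back to the original scale, as in \cite{rothman08}. It exists and is unique for every $\lambda>0$. Accuracy is measured by the entropy loss
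\[
L(\Omega)=\Tr(\Sigma\Omega)-\log|\Sigma\Omega|-p .
\]
The tuning parameter ranges over a deterministic set $\Lambda$ with $M$ elements. A single number $q\ge2$ bounds all the quantities that we allow to grow slowly.

\medskip
\textit{Condition 1}. The eigenvalues of $\Sigma$ lie in $[1/\rho,\rho]$, where $1\le\rho\le q$.

\textit{Condition 2}. $p\ge n/q$ and $\log(npM)\le q$.

\textit{Condition 3}. $\lambda\ge1/(q\sqrt n)$ for every $\lambda\in\Lambda$.
\medskip

For a positive definite $\Omega$, let $\bO$ be the matrix obtained by replacing each eigenvalue above $2\rho$ by $2\rho$. We write $\bO(\lambda)$ for the truncation of $\hO(\lambda)$. Truncation never increases the loss (Lemma 1). The number $\rho$ is only an upper bound, so if the eigenvalues of $\Sigma$ stay between two unknown positive constants, one may take $\rho=\log n$ or a small power of $n$.

For $b\subset\{1,\ldots,n\}$, let $S_b$ and $S_{-b}$ be the sample covariance matrices of the observations inside and outside $b$. Let $\hO_{-b}(\lambda)$ be the estimator computed from $S_{-b}$, with truncation $\bO_{-b}(\lambda)$. The LOOCV score is
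\[
CV(\lambda)=\frac1n\sum_{i=1}^n\big\{x_i^T\bO_{-i}(\lambda)x_i-\log|\bO_{-i}(\lambda)|\big\},
\]
and $\hat\lambda_{CV}$ is any of its minimizers over $\Lambda$. Put $c_n=\Tr(S\Omega_0)-\log|\Omega_0|$, which does not depend on $\lambda$.

\begin{theorem}
There is an absolute constant $C$ with the following property. Suppose that Conditions 1--3 hold and that $\epsilon=q^Cn^{-1/8}\le1$. Then, with probability at least $1-1/n$,
\[
|CV(\lambda)-c_n-L(\bO(\lambda))|\le\epsilon L(\bO(\lambda))\quad\mbox{for all }\lambda\in\Lambda,
\]
and
\[
L(\bO(\hat\lambda_{CV}))\le(1+\epsilon)\min_{\lambda\in\Lambda}L(\bO(\lambda))\le(1+\epsilon)\min_{\lambda\in\Lambda}L(\hO(\lambda)).
\]
\end{theorem}

Taking $q$ to be a small power of $n$ gives loss efficiency for $n^{1-c}\le p\le\exp(n^c)$, uniformly over all covariance matrices with eigenvalues in $[n^{-c},n^c]$. The benchmark is the smallest realized loss of the ordinary, untruncated fits on all $n$ observations. Nothing is assumed about the sparsity, degrees or norms of those fits. Condition 3 lets the grid extend well below the noise level $n^{-1/2}$. Since only $\log M$ enters, the grid can also be fine enough to match the infimum over all $\lambda\ge1/(q\sqrt n)$; see the end of Appendix C.

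LOOCV requires $n$ solution paths, which is the expense that GACV was designed to avoid. However, each left-out observation has $p$ coordinates, and for large $p$ it carries enough information to rank the fits by itself. Let $b=\{1,\ldots,m\}$ and let $\hat\lambda_m$ minimize
\[
\Tr(S_b\bO_{-b}(\lambda))-\log|\bO_{-b}(\lambda)|
\]
over $\Lambda$. This needs one solution path, followed by one fit to the full sample.

\begin{theorem}
There is an absolute constant $C$ with the following property. Suppose that Conditions 1--3 hold and that
\[
\epsilon=q^C\big\{m^{1/2}n^{-1/8}+(n/(mp))^{1/2}\big\}\le1 .
\]
Then $L(\bO(\hat\lambda_m))\le(1+\epsilon)\min_{\lambda\in\Lambda}L(\hO(\lambda))$ with probability at least $1-1/n-Mn^{-1/4}$.
\end{theorem}

Suppose that $M=o(n^{1/4})$ and that $q$ is a sufficiently small power of $n$. If $p\ge n^{1+\delta}$ for a fixed $\delta>0$, then $m=1$ is loss efficient. The choice $m=\lceil n^{1/8}\rceil$ is loss efficient for all $p$ allowed by Condition 2.

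The proofs compare the fit with the refits in symmetrized Kullback--Leibler divergence. Convexity bounds the average divergence by about $p/n$, which is just too large to be useful. The main step, Lemma 4, improves on this by a dichotomy. If many entries of $S-\Sigma$ exceed the penalty level, the optimality conditions force a large loss. If few do, the value of the penalty at the solution is much smaller than $p$. In both cases the average divergence is at most $q^Cn^{-1/2}$ times the loss.

\section{OTHER PENALTIES}
We now let $\Lambda$ be any index set with $M$ elements and consider
\begin{equation}\label{gen}
\hO(\lambda)=\arg\min_{0\prec\Omega\preceq2\rho I}\big\{\Tr(S\Omega)-\log|\Omega|+g_\lambda(\Omega)\big\}.
\end{equation}
A spectral constraint of this kind appears in \cite{daspremont08}. It changes nothing when the unconstrained solution satisfies it, and it makes truncation unnecessary. We allow two types of penalty.

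A \emph{convex penalty} is a deterministic, lower semicontinuous, convex function with values in $(-\infty,\infty]$ that is finite at some feasible point. Examples are ridge, group and nuclear norm penalties, and the Lasso with penalized diagonal used in \cite{lian11}.

A \emph{reweighted penalty} has the form $g_\lambda(\Omega)=\sum_{j,k}\phi_\lambda(|\tilde\omega_{jk}|)|\omega_{jk}|$, where $\phi_\lambda\ge0$ is deterministic with Lipschitz constant at most $q$. The initial estimator $\tilde\Omega$ is common to all $\lambda$, is given by (\ref{gen}) with a convex penalty, and is recomputed in each refit. The one-step SCAD estimator of \cite{fan09} has this form, with Lipschitz constant $1/(a-1)$ and $a=3.7$. So does the adaptive Lasso with an offset, $\phi_\lambda(u)=\lambda/(u+\tau)^\gamma$, provided that $\gamma\lambda\le q\tau^{1+\gamma}$. We put $\tilde L=L(\tilde\Omega)$ if reweighted penalties are used and $\tilde L=0$ otherwise.

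\begin{theorem}
There is an absolute constant $C$ with the following property. Suppose that Conditions 1 and 2 hold, that each $g_\lambda$ is a convex or a reweighted penalty, and that $\epsilon=q^C(p/n^2)^{1/8}\le1$. Then, with probability at least $1-1/n$,
\[
L(\hO(\hat\lambda_{CV}))\le(1+\epsilon)\min_{\lambda\in\Lambda}L(\hO(\lambda))+\epsilon\Big(\frac pn+\tilde L\Big).
\]
\end{theorem}

The quantity $p/n$ is the order of the loss of the maximum likelihood estimator when the graph is known to be empty. Theorem 3 gives loss efficiency whenever $\epsilon\to0$ and the best loss is of larger order than $\epsilon(p/n+\tilde L)$. The exponent $2$ in the restriction on $p$ cannot be improved.

\begin{theorem}
Let $p=n^2$, $\Sigma=I$ and $\rho=1$. There are two convex penalties and an absolute constant $c>0$ such that, with probability tending to one, the smaller of the two losses is zero while $L(\hO(\hat\lambda_{CV}))\ge cp/n$.
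\end{theorem}

Thus convexity alone cannot explain why Theorem 1 holds beyond $p=n^2$. Its proof uses the entrywise form of the Lasso penalty.

\section{CONCLUDING REMARKS}
We have shown that cross-validation tunes the graphical Lasso asymptotically as well as an oracle that knows the entropy loss, for sparse and dense precision matrices alike and for $p$ far beyond $n$. The same guarantee is available for the cost of one solution path. The exponents have not been optimized, and the bounds are not meant for numerical use at small $n$.

Several questions are left open. We do not know whether the truncation in Theorem 1 can be omitted, or whether the SCAD and adaptive Lasso results extend beyond $p=n^2$. We also make no claim about the efficiency of the GACV formula itself.

\section*{APPENDIXES}
\subsection*{A. Reduction to stability}
We write $\ip AB=\Tr(AB)$ for symmetric matrices, $\|\cdot\|$ for the operator norm and $\|\cdot\|_F$ for the Frobenius norm. The notation $a\lesssim b$ means $a\le q^{C'}b$ for an absolute constant $C'$. By taking $C$ large in Theorems 1--3, we may assume that $n$ exceeds any prescribed power of $q$. Then $q\ge\log n$ exceeds any prescribed constant. Note that $1\lesssim p/n$.

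An event is called \emph{likely} if its complement has probability at most $(npM)^{-8}$. Each of the proofs of Theorems 1--3 uses $O(n^2M)$ likely events, so these hold together with probability at least $1-1/n$.

We use two standard inequalities. If $f\ge0$ is a $K$-Lipschitz function of a standard normal vector, then Gaussian concentration and the Poincar\'e inequality \citep{boucheron13} give
\begin{equation}\label{conc}
\pr\{|f-(\E f^2)^{1/2}|>K(1+\sqrt{2x})\}\le2e^{-x}.
\end{equation}
If $|b|=m$ and the symmetric matrix $A$ is independent of the observations in $b$, then, with probability at least $1-4e^{-x}$,
\begin{equation}\label{chaos}
|\ip{S_b-\Sigma}{A}|\le4\|\Sigma^{1/2}A\Sigma^{1/2}\|_F\{(x/m)^{1/2}+x/m\}.
\end{equation}
This is Lemma 1 of \cite{laurent00}, applied separately to the positive and negative eigenvalues. In particular, it is likely that $|\ip{S_b-\Sigma}{A}|\lesssim\|A\|_F/\sqrt m$.

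For positive definite matrices define
\[
J(\Omega,\Omega')=\ip{\Omega^{-1}-\Omega'^{-1}}{\Omega'-\Omega}.
\]

\begin{lemma}
Let $\Omega,\Omega'$ be positive definite and $J=J(\Omega,\Omega')$. Under Condition 1:

(a) $L(\bO)\le L(\Omega)$ and $J(\bO,\bO')\le J$;

(b) $\|\bO-\Omega_0\|_F^2\lesssim L(\bO)$ and $\|\bO-\bO'\|_F^2\lesssim J$;

(c) $|L(\bO')-L(\bO)|\lesssim\{JL(\bO)\}^{1/2}+J$;

(d) $\Omega^{-1}-\Sigma=N+P$ for some $P\succeq0$ and $\|N\|_F^2\lesssim L(\bO)$.
\end{lemma}

\noindent\textit{Proof}. Let $(\alpha_j,u_j)$ and $(\alpha'_k,v_k)$ be the eigenpairs of $\Omega$ and $\Omega'$. Up to a constant, $L(\Omega)=\sum_j(\alpha_ju_j^T\Sigma u_j-\log\alpha_j)$, and each term increases in $\alpha_j$ on $[\rho,\infty)$. Moreover,
\[
J=\sum_{j,k}(u_j^Tv_k)^2\frac{(\alpha_j-\alpha_k')^2}{\alpha_j\alpha_k'},\qquad
\|\Omega-\Omega'\|_F^2=\sum_{j,k}(u_j^Tv_k)^2(\alpha_j-\alpha_k')^2 .
\]
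Truncation moves each ratio $\alpha_j/\alpha'_k$ towards one. This proves (a), and the same formulas for the truncated matrices give the second part of (b).

Let $\psi(t)=t-1-\log t$ and $B=\Sigma^{1/2}\bO\Sigma^{1/2}$. Then $L(\bO)=\Tr\,\psi(B)$ and $\|B\|\le2\rho^2$. The first part of (b) follows from $\psi(t)\ge(t-1)^2/\{2\max(1,t)\}$.

For (c), define $B'$ in the same way and let $T=B^{-1/2}B'B^{-1/2}$. Then
\[
L(\bO')-L(\bO)=\ip{B-I}{T-I}+\Tr\,\psi(T).
\]
For an eigenvalue $t$ of $T$, put $h=(t-1)^2/t=\psi(t)+\psi(1/t)$. These numbers sum to $J(\bO,\bO')\le J$, and $-\sqrt h\le t-1\le\sqrt h+h$. Hence $0\le\Tr\,\psi(T)\le J$, and $T-I=T_1+T_2$ with $\|T_1\|_F^2\le J$, $T_2\succeq0$ and $\Tr\,T_2\le J$. The display is therefore at most $\|B-I\|_F\sqrt J+(\|B-I\|+1)J$ in absolute value.

For (d), suppose that $k$ eigenvalues are truncated. Then $B$ has $k$ eigenvalues that are at least $2$, so $k\psi(2)\le L(\bO)$. The matrix $R=\bO^{-1}-\Omega^{-1}$ satisfies $\|R\|_F^2\le k$. Take $P=(\bO^{-1}-\Sigma)\bO(\bO^{-1}-\Sigma)$ and $N=-\Sigma(\bO-\Omega_0)\Sigma-R$. \hfill$\Box$

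\medskip
Fix $\lambda$ and omit it from the notation. Put $L=L(\bO)$, $L_b=L(\bO_{-b})$ and $J_b=J(\hO,\hO_{-b})$. Lemma 1(c) gives $L_b\lesssim L+J_b$. Let $\mathrm{av}_m$ denote the average over the $n$ cyclic blocks $b=\{s,\ldots,s+m-1\}$, with indices taken modulo $n$, and let $\beta_m=\mathrm{av}_mJ_b$. Each observation belongs to exactly $m$ blocks, so
\begin{equation}\label{blocks}
\mathrm{av}_mS_{-b}=S,\qquad S-S_{-b}=\frac mn(S_b-S_{-b})=\frac m{n-m}(S_b-S).
\end{equation}

The next lemma applies to both (\ref{gl}) and (\ref{gen}). The use of stability to control cross-validation goes back at least to \cite{bousquet02}, and a related blocking argument appears in \cite{bousquet20}.

\begin{lemma}
Let $m\le n/2$ and $\beta=\beta_1+\beta_m$. On an intersection of $O(n^2)$ likely events,
\[
|CV-c_n-L|\lesssim(\beta L)^{1/2}+\beta+\beta^{1/2}+(L/m)^{1/2}.
\]
\end{lemma}

\noindent\textit{Proof}. For any $x$ and $\Omega$,
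\begin{equation}\label{score}
x^T\Omega x-\log|\Omega|=x^T\Omega_0x-\log|\Omega_0|+L(\Omega)+\ip{xx^T-\Sigma}{\Omega-\Omega_0}.
\end{equation}
Consequently,
\begin{align*}
CV-c_n={}&\mathrm{av}_1L_b+\mathrm{av}_m\ip{S_b-\Sigma}{\bO_{-b}-\Omega_0}\\
&+\mathrm{av}_m\frac1m\sum_{i\in b}\ip{x_ix_i^T-\Sigma}{\bO_{-i}-\bO_{-b}}.
\end{align*}
By Lemma 1(c) and Jensen's inequality, $|\mathrm{av}_1L_b-L|\lesssim(\beta L)^{1/2}+\beta$. In each inner product the two arguments are independent, so (\ref{chaos}) and Lemma 1(b) apply. The second term is $\lesssim\{(L+\beta)/m\}^{1/2}$ in absolute value. The third is $\lesssim\beta^{1/2}$, because $\|\bO_{-i}-\bO_{-b}\|_F\lesssim J_{\{i\}}^{1/2}+J_b^{1/2}$. \hfill$\Box$

\medskip
To bound $\beta_m$ we use the optimality conditions. Let $g$ and $g_{-b}$ be the penalties for the full and reduced samples. Both are convex in $\Omega$. Thus $\ip{S-\hO^{-1}}{\Omega-\hO}+g(\Omega)-g(\hO)\ge0$ for all feasible $\Omega$, and similarly for $\hO_{-b}$. Evaluating each inequality at the other solution and adding gives
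\begin{equation}\label{vi}
J_b\le\ip{S-S_{-b}}{\hO_{-b}-\hO}+(g-g_{-b})(\hO_{-b})-(g-g_{-b})(\hO).
\end{equation}

\subsection*{B. The size of the penalty at the graphical Lasso solution}
The estimator (\ref{gl}) is equivariant under rescaling of the variables. In this appendix we therefore rescale so that $\Sigma=(\sigma_{jk})$ has unit diagonal, and we rescale $\bO$ accordingly. The eigenvalues of $\Sigma$ now lie in $[\rho^{-2},\rho^2]$. The relation $\bO\preceq\hO$ and parts (b) and (d) of Lemma 1 remain valid. Set
\[
D=S-\Sigma,\qquad\ell=q^3,\qquad\mu=8(\ell/n)^{1/2},\qquad t=(n\ell)^{-1/2}.
\]
We may assume $\mu\le1/\ell$. By (\ref{chaos}), $\max_{j,k}|D_{jk}|\le\mu$ with probability at least $1-4p^2e^{-\ell}$.

Call a pair $(j,k)$ \emph{weak} if $|\sigma_{jk}|\le1/\ell$. Diagonal pairs are not weak, and each row has at most $\rho^4\ell^2\le p/2$ pairs that are not weak. Let $F_u$ be the symmetric matrix with entries $\mathrm{sign}(D_{jk})(|D_{jk}|-u)_+$ on weak pairs and zero elsewhere. With $Z$ standard normal, put
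\[
\pi(u)=\pr(|Z|>u\sqrt n),\qquad d(u)=1+p\pi(u).
\]

Operator norms of thresholded sample covariance matrices have been studied in sparse principal component analysis \citep{deshpande16}. We need a version for correlated variables and very large $p$.

\begin{lemma}
Fix $u\in[t,5\mu]$ and write $d=d(u)$. It is likely that
\[
\frac{pd}n\lesssim\|F_u\|_F^2+\frac pn,\qquad\|F_u\|\lesssim(d/n)^{1/2}+dn^{-3/4}.
\]
\end{lemma}

\noindent\textit{Proof}.

\textit{Bounding the rows}: Condition on the $n$ observations of variable $j$. Row $j$ of $D$ is then Gaussian, with mean $D_{jj}\sigma_j$ and covariance $(s_{jj}/n)(\Sigma-\sigma_j\sigma_j^T)$, where $\sigma_j$ is column $j$ of $\Sigma$. Suppose $|D_{jj}|\le\mu$. On a weak pair, $\sqrt nD_{jk}$ has conditional mean $O(\ell^{-1/2})$ and standard deviation $1+O(\ell^{-1})$. The normal hazard function is at most $|z|+1$. Hence, for $0\le v\le6\mu$, the conditional probability that $|D_{jk}|>v$ lies between two absolute multiples of $\pi(v)$. For the same reason,
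\begin{equation}\label{shift}
\pi(v')/\pi(v)=O(1)\quad\mbox{if }0\le v,v'\le6\mu\mbox{ and }|v-v'|=O(t).
\end{equation}

Let $R_j(v)$ be the Euclidean norm of row $j$ of $F_v$, for $v\in\{u-t,u\}$. Its conditional second moment is at most a constant times $p\pi(u)/n$, since $\E(Z-z)_+^2=O\{\pr(Z>z)\}$ for $z$ bounded below. Counting the entries above $u+t$ shows that this moment is at least a constant times $t^2p\pi(u)$. Also, $R_j(v)$ is a 1-Lipschitz function of a Gaussian vector whose covariance has norm $\lesssim1/n$. By (\ref{conc}), there is an event $\mathcal A$ of probability $1-O(p^2e^{-\ell})$ on which $\max|D_{jk}|\le\mu$ and, for all $j$,
\[
d/n\lesssim R_j(u)^2+1/n,\qquad R_j(u-t)^2\lesssim d/n .
\]
Summing the first bound over $j$ proves the first assertion. Let $H$ be the zero-one matrix marking the weak pairs with $|D_{jk}|>u$. On $\mathcal A$, row $j$ of $H$ has at most $R_j(u-t)^2/t^2\lesssim d$ ones.

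\textit{Bounding the mean}: The expectation of a soft-thresholded $N(a,s^2)$ variable is an odd function of $a$. Its derivative is $\pr(|a+sZ|>u)$, which increases in $|a|$. When $|D_{jj}|\le\mu$, the conditional mean of $(F_u)_{jk}$ is therefore $O\{|\sigma_{jk}|\mu\pi(u)\}$. In all cases its absolute value is at most $|D_{jj}|$. Bounding the operator norm by the largest absolute row sum, we obtain
\[
\|\E F_u\|\lesssim\mu\pi(u)\sqrt p+pe^{-\ell/2}\lesssim(d/n)^{1/2}.
\]

\textit{Bounding the fluctuation}: We use Theorem 2.2 of \cite{pisier86}. It states that, for a locally Lipschitz integrable map $f$, a convex function $\Phi$ and independent standard normal vectors $\xi,\xi'$,
\[
\E\Phi(f(\xi)-\E f(\xi))\le\E\Phi\big(\tfrac\pi2f'(\xi)\xi'\big).
\]
Let $X$ be the $n\times p$ data matrix and $X'$ an independent copy. The derivative of $F_u$ in the direction $X'$ is almost surely $Y+Y^T$, where $Y=H\circ(X^TX')/n$ and $\circ$ is the entrywise product. With $r=10q$, it follows that
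\[
\E\|F_u-\E F_u\|^r\le4^r\,\E\|Y\|^r .
\]
Given $X$, the matrix $Y$ is centered Gaussian, and
\[
\E(YY^T\mid X)=\frac{S\circ H^2}n,\qquad\E(Y^TY\mid X)=\frac{\Sigma\circ\{H\,\mathrm{diag}(S)H\}}n .
\]
Let $V$ be the larger of the norms of these two matrices. Theorem 1.5 of \cite{tropp12} gives $\pr(\|Y\|>y\mid X)\le2p\exp\{-y^2/(2V)\}$. Hence $\{\E(\|Y\|^r\mid X)\}^{1/r}\lesssim V^{1/2}$.

For $A\succeq0$, Schur's inequality gives $\|\Sigma\circ A\|\le\|\Sigma\|\max_jA_{jj}$. On $\mathcal A$, the diagonals of $H^2$ and $H\,\mathrm{diag}(S)H$ are $\lesssim d$, and the absolute row sums of $D\circ H^2$ are $\lesssim\mu d^2$. Writing $S=\Sigma+D$, we find
\[
V\lesssim d/n+d^2n^{-3/2}\quad\mbox{on }\mathcal A .
\]
We always have $V\le p\Tr(S)$, so $\E V^r\le(3p^2)^r$. Since $\ell=q^3$ and $r\log(np)\le10q^2$, the Cauchy--Schwarz inequality gives $\E(V^{r/2}1_{\mathcal A^c})\le n^{-r}$. Therefore
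\[
(\E\|F_u-\E F_u\|^r)^{1/r}\lesssim(d/n)^{1/2}+dn^{-3/4}.
\]
By Markov's inequality, the norm exceeds $e$ times this moment with probability at most $e^{-10q}\le(npM)^{-10}$. \hfill$\Box$

\medskip
Write $w_{jk}=\lambda(s_{jj}s_{kk})^{1/2}$ and $\pen=\sum_{j\ne k}w_{jk}|\hat\omega_{jk}|$. The quantities in the next lemma do not depend on the scaling of the variables.

\begin{lemma}
Under Conditions 1--3, for each $\lambda\in\Lambda$, the following hold on an intersection of $O(1)$ likely events:
\[
\frac pn\lesssim L,\qquad\pen+\ip\Sigma{\hO-\bO}\lesssim\sqrt n\,L .
\]
The same is true for the fit to any fixed subsample of size at least $n/2$.
\end{lemma}

\noindent\textit{Proof}. The last statement follows from the first on doubling $q$. We work on the event $\max|D_{jk}|\le\mu$, where $\lambda(1-\mu)\le w_{jk}\le\lambda(1+\mu)$. The optimality conditions say that $\hO^{-1}=S+G$, with $G_{jj}=0$, $|G_{jk}|\le w_{jk}$ and $\ip G\hO=\pen$. Together with Lemma 1(d), they give
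\begin{equation}\label{kkt}
\ip S\hO+\pen=p,\qquad D+G=N+P,
\end{equation}
where $P\succeq0$ and $\|N\|_F^2\lesssim L$.

\textit{Bounding the loss from below}: The diagonal of (\ref{kkt}) shows that $N_{jj}\le s_{jj}-1$. Hence
\[
\|N\|_F\ge f:=\Big\{\sum_j(1-\sqrt{s_{jj}})_+^2\Big\}^{1/2}.
\]
The function $f$ is $n^{-1/2}$-Lipschitz in $X$. Since $ns_{jj}\sim\chi^2_n$, its second moment is at least an absolute constant times $p/n$. As $p\ge n/q$ exceeds any prescribed power of $q$, (\ref{conc}) shows that $p/n\lesssim L$ is likely. Taking traces in (\ref{kkt}) then gives
\begin{equation}\label{trp}
\Tr\,P\le p\mu+\sqrt p\,\|N\|_F\lesssim(pL)^{1/2}.
\end{equation}

\textit{A crude bound}: By (\ref{kkt}), $\pen\le p$ and
\[
\ip\Sigma\hO\le p-\ip D\hO\le p+\mu\Tr\,\hO+(2\mu/\lambda)\pen .
\]
Now $\mu\Tr\,\hO\le\ip\Sigma\hO/2$, and $\mu/\lambda\lesssim1$ by Condition 3. Thus
\begin{equation}\label{crude}
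\pen+\Tr\,\hO\lesssim p .
\end{equation}

\textit{Noise above the penalty level forces loss}: Suppose $\lambda<4\mu$. Let $u$ be the smallest number in $[\lambda(1+\mu),5\mu]$ with $d(u)\le\sqrt n$. It exists because $d(5\mu)\le2$, and it is deterministic. Condition 3 gives $\lambda/2\ge t$, so Lemma 3 applies to $u$. Write $d=d(u)$.

Since $|G_{jk}|\le u$, we have $\|F_u\|_F^2\le\ip{D+G}{F_u}$. Using (\ref{kkt}), (\ref{trp}), Lemma 3 and $d\le\sqrt n$, we get
\[
\|F_u\|_F^2\le(\sqrt p\,\|N\|_F+\Tr\,P)\|F_u\|\lesssim(Lpd/n)^{1/2}.
\]
The first assertion of Lemma 3 now gives $pd/n\lesssim(Lpd/n)^{1/2}+L$, and hence
\begin{equation}\label{force}
pd/n\lesssim L .
\end{equation}
If $d=\sqrt n$, then $p\lesssim\sqrt n\,L$, and the lemma follows from (\ref{crude}).

\textit{The remaining cases}: We claim that otherwise $D=K+Q$, where
\begin{equation}\label{split}
K_{jj}=0,\qquad|K_{jk}|\le(1-1/\ell)w_{jk},\qquad\|Q\|\lesssim(L/p)^{1/2}.
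\end{equation}
If $\lambda\ge4\mu$, let $Q$ be the diagonal part of $D$ and use $\mu\lesssim n^{-1/2}\lesssim(L/p)^{1/2}$.

If $\lambda<4\mu$ and $d<\sqrt n$, then $u=\lambda(1+\mu)$. Put $v=\lambda(1-2/\ell)$, so that $t\le v\le(1-1/\ell)w_{jk}$ and $u-v=O(t)$. By (\ref{shift}), $d(v)=O(d)$. Let $Q$ equal $F_v$ on weak pairs and $D$ on all other pairs. The entries of $K=D-Q$ are at most $v$ in absolute value. Lemma 3 and (\ref{force}) give
\[
\|Q\|\le\|F_v\|+\rho^4\ell^2\mu\lesssim(d/n)^{1/2}\lesssim(L/p)^{1/2},
\]
which proves (\ref{split}).

Substituting $S=\Sigma+K+Q$ in (\ref{kkt}) yields $p\ge\ip\Sigma\hO+\pen/\ell-\|Q\|\Tr\,\hO$. By Lemma 1(b) and (\ref{crude}),
\[
\pen/\ell+\ip\Sigma{\hO-\bO}\le\ip\Sigma{\Omega_0-\bO}+\|Q\|\Tr\,\hO\lesssim(pL)^{1/2}\lesssim\sqrt n\,L .
\]
Both terms on the left are nonnegative, so the proof is complete. \hfill$\Box$

\subsection*{C. Proofs of Theorems 1 and 2}
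We return to the original scale.

\textit{Bounding the effect of deletion}: Let $m\le2n^{1/4}$. Apply Lemma 4 to the full sample and to the complement of each cyclic block $b$, and write $\pen_b$ for the penalty of the reduced problem at $\hO_{-b}$.

It is likely that $x_{ij}^2\lesssim1$ for all $i,j$, and that every sample variance involved is at least $1/(2\rho)$. By (\ref{blocks}), deletion then changes each weight $w_{jk}$ by a relative amount $\lesssim m/n$. The penalty terms in (\ref{vi}) are therefore
\[
\lesssim\frac mn(\pen+\pen_b)\lesssim\frac m{\sqrt n}(L+L_b).
\]

In the first term of (\ref{vi}), the contribution of $\hO$ vanishes when we average over $b$, again by (\ref{blocks}). What remains is $(m/n)\,\mathrm{av}_m\ip{S_b-S_{-b}}{\hO_{-b}}$. The identity (\ref{kkt}) for the reduced sample gives
\[
\ip{S_b-S_{-b}}{\hO_{-b}}=\ip{S_b-\Sigma}{\hO_{-b}}+\ip\Sigma{\bO_{-b}-\Omega_0}+\ip\Sigma{\hO_{-b}-\bO_{-b}}+\pen_b .
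\]
By (\ref{chaos}), it is likely that the first term is
\[
\lesssim\|\hO_{-b}\|_F\lesssim\sqrt p+\Tr(\hO_{-b}-\bO_{-b}).
\]
The second term is $\lesssim(pL_b)^{1/2}$. Since $1\lesssim p/n\lesssim L_b$, Lemma 4 shows that all four terms are $\lesssim\sqrt n\,L_b$. Using $L_b\lesssim L+J_b$, we conclude that $\beta_m\lesssim mn^{-1/2}(L+\beta_m)$. The last $\beta_m$ can be absorbed into the left side, so
\begin{equation}\label{stab}
\beta_m\lesssim mn^{-1/2}L .
\end{equation}

\textit{Proof of Theorem 1}: Use (\ref{stab}) for block sizes $1$ and $m=\lceil n^{1/4}\rceil$. Since $1\lesssim L$, Lemma 2 gives
\[
|CV-c_n-L|\lesssim(m^{1/2}n^{-1/4}+m^{-1/2})L\lesssim n^{-1/8}L ,
\]
simultaneously for all $\lambda\in\Lambda$. For large $C$ the error is at most $\epsilon L/3$. Comparing the scores of $\hat\lambda_{CV}$ and of a minimizer of the loss bounds the ratio of their losses by $(1+\epsilon/3)/(1-\epsilon/3)\le1+\epsilon$. The last inequality of the theorem is Lemma 1(a). \hfill$\Box$

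\medskip
\textit{Proof of Theorem 2}: The assumption $\epsilon\le1$ implies $m\le n^{1/4}$. For each $\lambda$, the fraction of cyclic blocks with $J_b>n^{1/4}\beta_m$ is at most $n^{-1/4}$. The law of the sample and the value of $\beta_m$ are invariant under cyclic shifts. The block $b=\{1,\ldots,m\}$ is therefore among these exceptional blocks with probability at most $n^{-1/4}$.

Outside an additional event of probability $Mn^{-1/4}$, (\ref{stab}) thus gives $J_b\lesssim mn^{-1/4}L$ for all $\lambda$. By (\ref{score}), (\ref{chaos}) and Lemma 1, the held-out score equals a term free of $\lambda$, plus $L$, plus an error of absolute value
\[
\lesssim(J_bL)^{1/2}+J_b+\{(L+J_b)/m\}^{1/2}\lesssim\big\{m^{1/2}n^{-1/8}+(n/(mp))^{1/2}\big\}L .
\]
Here we used $p/n\lesssim L$. We conclude as in Theorem 1. \hfill$\Box$

\medskip
\textit{A continuous range of $\lambda$}: For $\lambda<\lambda'$, the argument leading to (\ref{vi}) and the bound $\pen\le p$ give $J(\hO(\lambda),\hO(\lambda'))\le(\lambda'/\lambda-1)p$. For $\lambda\ge1$ the solution is diagonal and does not depend on $\lambda$. Take a geometric grid from $1/(q\sqrt n)$ to $1$ with ratio at most $1+n^{-2}$ and with $M\le n^3$. Every fit with $\lambda\ge1/(q\sqrt n)$ is then within divergence $p/n^2\lesssim L/n$ of a grid fit with truncated loss $L$. By Lemma 1(c), the oracle inequality of Theorem 1 holds with the infimum over this whole range, after enlarging $C$.

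\subsection*{D. Proofs of Theorems 3 and 4}
\textit{Proof of Theorem 3}: Here $\bO=\hO$. Put $\eta=\sqrt p/n$, and let $m$ be $1$ or $\lceil\eta^{-1/2}\rceil$. Applying (\ref{chaos}) entrywise shows that $\|S-\Sigma\|_F\lesssim p/\sqrt n$ is likely. By (\ref{blocks}), (\ref{chaos}) and Lemma 1,
\begin{align*}
\mathrm{av}_m\ip{S-S_{-b}}{\hO_{-b}-\hO}
&=\frac m{n-m}\,\mathrm{av}_m\ip{(S_b-\Sigma)-(S-\Sigma)}{\hO_{-b}-\Omega_0}\\
&\lesssim\frac{mp}{n^{3/2}}(L+\beta_m)^{1/2}\le m\eta\,(p/n+L+\beta_m).
\end{align*}
For a convex penalty the other terms in (\ref{vi}) are absent. Since $m\eta\le2\eta^{1/2}\le2q^{-2C}$, the term $\beta_m$ can be absorbed. This gives $\beta_m\lesssim m\eta(p/n+L)$. In particular, this bound holds for the initial estimator, with $\tilde L$ in place of $L$.

For a reweighted penalty, let $\tilde J_b=J(\tilde\Omega,\tilde\Omega_{-b})$. By Lemma 1(b), the penalty terms in (\ref{vi}) are at most
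\[
q\|\tilde\Omega-\tilde\Omega_{-b}\|_F\|\hO-\hO_{-b}\|_F\le J_b/2+q^{C'}\tilde J_b .
\]
For both types of penalty we therefore have $\beta_m\lesssim m\eta L^+$, where $L^+=L+p/n+\tilde L$. Since $1\lesssim L^+$, Lemma 2 with $m=\lceil\eta^{-1/2}\rceil$ gives
\[
|CV-c_n-L|\lesssim\{(m\eta)^{1/2}+m^{-1/2}\}L^+\lesssim(p/n^2)^{1/8}L^+
\]
for all $\lambda$. For large $C$ the error is at most $\epsilon L^+/3$. Comparing the scores of $\hat\lambda_{CV}$ and of a minimizer of the loss proves the theorem. \hfill$\Box$

\medskip
\textit{Proof of Theorem 4}: Let
\[
g_1(\Omega)=\theta\|\Omega-I\|_F,\qquad\theta=\{p(p+1)/(n-1/2)\}^{1/2}.
\]
Let $g_2$ be zero at $(1+n^{-1/2}/100)I$ and infinite elsewhere. The second estimator has loss $\{1+o(1)\}n/20000$, and (\ref{score}) gives $CV(2)-c_n=n/20000+o_P(n)$.

For a sample of size $k\in\{n-1,n\}$ with data matrix $X$, let $D_k=X^TX/k-I$. Then $\E\|D_k\|_F^2=p(p+1)/k$. The standard bound $\E\|X\|\le\sqrt k+\sqrt p$ and Gaussian concentration give $\E\|X\|^2=O(n^2)$ and $\|D_k\|\le\{1+o_P(1)\}n$. By the Poincar\'e inequality, the variance of $\|D_k\|_F$ is at most $4\E\|X\|^2/k^2=O(1)$. Hence
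\[
\|D_n\|_F=\theta-\{1+o_P(1)\}\frac{\sqrt n}4,\qquad
\zeta:=\|D_{n-1}\|_F-\theta=\{1+o_P(1)\}\frac{\sqrt n}4 .
\]

With $\Omega=I+\Delta$, the objective for $g_1$ exceeds its value at $I$ by
\[
L(I+\Delta)+\ip{D_k}\Delta+\theta\|\Delta\|_F .
\]
For $k=n$ this is nonnegative for all $\Delta$ with probability tending to one. The full-sample fit is then $I$ and has loss zero.

For $k=n-1$, take $\Delta=-(\zeta/2)D_k/\|D_k\|_F$. Its operator norm is at most $1/8+o_P(1)$, so with probability tending to one it is feasible and $L(I+\Delta)\le\|\Delta\|_F^2$. The display is then at most $-\zeta^2/4$. On the other hand, the display is always at least $-\zeta\|\Delta\|_F$. The minimizer therefore has $\|\Delta\|_F\ge\zeta/4$. Since $I+\Delta\preceq2I$, its loss is at least $\|\Delta\|_F^2/4\ge\zeta^2/64$.

By exchangeability and Markov's inequality, with probability tending to one at least half of the leave-one-out losses $L_{\{i\}}$ exceed $n/2000$. By (\ref{chaos}), also with probability tending to one, the last term of (\ref{score}) is $O(L_{\{i\}}^{1/2}\log n)$ uniformly in $i$. Thus
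\[
CV(1)-c_n\ge\frac1{2n}\sum_{i=1}^nL_{\{i\}}-O(\log^2n)\ge\frac n{8000}-O(\log^2n).
\]
LOOCV therefore selects $g_2$, whose loss is of order $n=p/n$. \hfill$\Box$

\end{document}
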